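# The Exchange Rate Between Labels and Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Zhang, Miller, Singh and Dubrawski showed that noisy pairwise comparisons can replace almost all labels of an active learner that works in a few batches, at a logarithmic price per label. We determine the price for an arbitrary sequential learner. A learner that uses $Q$ labels and tolerates adaptive label noise $\varepsilon$ can be run with $\tilde O(r)$ labels and
$$\tilde O\Big(Q+\sqrt{Q/(\varepsilon r)}\Big)$$
comparisons, for every $1\le r\le Q$. The comparison oracle may be intransitive, and adversarially wrong on nearly an $\varepsilon^2$ fraction of pairs. We construct a class on which the whole curve is optimal up to logarithms, against all algorithms and even for error-free transitive comparisons. Thus every class of polylogarithmic dimension and robust label complexity can be learned with about as many labels as a threshold and $\tilde O(\varepsilon^{-1/2})$ comparisons, and the exponent $1/2$ is sharp. Even saving one percent of the labels can cost $\varepsilon^{-\Omega(1)}$ comparisons.

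## 1 Introduction

Experts often find it easier to say which of two instances is more likely to be positive than to label either one. A learner with access to both kinds of feedback would like to spend comparisons in order to save labels. Whether this pays depends on how many comparisons a label costs.

Xu et al. [16] gave an encouraging answer. Their subroutine ADGAC sorts a batch of instances with a noisy comparison oracle and then finds the class boundary by binary search on labels. They propose it as a replacement for the sampling step of any active learner. Inside the A² algorithm [2], it uses $\tilde O(1)$ labels and $\tilde O(d\theta)$ comparisons in place of $\tilde O(d\theta)$ labels, where $d$ is the VC dimension and $\theta$ the disagreement coefficient. Up to logarithms, the exchange is one for one.

However, ADGAC spends at least one label per batch. The learners known to be nearly optimal for each class and distribution [6, 15] choose one query at a time, so ADGAC saves nothing on them. Falling back on A² can be expensive, because $\theta$ may be nearly $1/\varepsilon$ when polylogarithmically many labels suffice [15]. This suggests a question that, to our knowledge, has not been studied:

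> If $Q$ labels suffice without comparisons, how many comparisons are needed to learn with $L\ll Q$ labels?

**Our Contributions:** We answer this question up to logarithmic factors.

- We give a black-box reduction, Anchored Speculation (ASPEC). It runs any noise-tolerant $Q$-label learner with $\tilde O(r)$ labels and $\tilde O(Q+\sqrt{Q/(\varepsilon r)})$ comparisons, under adversarial noise in both oracles (Theorem 3).
- For any VC class and known marginal, we bound the comparison complexity in terms of the optimal label-only complexity $Q^*$, with no dependence on $\theta$ (Theorem 4).
- We prove a matching lower bound. One class is hard for all label budgets at once, and the bound holds for every algorithm, not only for simulations (Theorem 5).
- We show that saving any fixed fraction of the labels can require polynomially many comparisons in $1/\varepsilon$ (Theorem 6).

One ingredient of ASPEC is the shrink-and-bifurcate technique of Ben Avraham et al. [3], which we adapt to intransitive oracles. That technique needs a small finite set on which all answers are exact. Our main algorithmic step is to show that the label queries of any noise-tolerant learner can be moved onto such a set, of size $\tilde O(1/\varepsilon)$, drawn before learning starts (Theorem 2).

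**Table 1:** Learning under adversarial label noise, omitting logarithms and the confidence parameter.

| Setting | Work | # Label | # Comparison | Comparison noise |
|---|---|---|---|---|
| Generic class | [15] | $dQ^*$ | $0$ | N/A |
| Generic class | [16] | $1$ | $d\theta$ | $\varepsilon^2$ |
| Generic class | **Theorem 4** | $r$ | $dQ^*+\sqrt{dQ^*/(\varepsilon r)}$ | $\varepsilon^2$ |
| Tolerant $Q$-label learner | **Theorem 3** | $r$ | $Q+\sqrt{Q/(\varepsilon r)}$ | $\varepsilon^2$ |
| Lower bound | **Theorem 5** | $r$ | $Q+\sqrt{Q/(\varepsilon r)}$ | $0$ |

## 2 Preliminaries

**Notations:** Let $P$ be a distribution on $\mathcal X$, and let $P_U$ be $P$ conditioned on $U$. The target $h^*:\mathcal X\to\{\pm1\}$ lies in a class $\mathbb C$ of VC dimension $d\geq1$. Write $\Delta(h,h')=P(h\ne h')$. The error of $h$ is $\Delta(h,h^*)$. Unlabeled draws are free, all sets are assumed measurable, and $\varepsilon,\delta\in(0,1/2]$. The notation $\tilde O$ hides polylogarithmic factors in the parameters, including $1/\varepsilon$ and $1/\delta$.

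**Problem Setup:** We use the adversarial noise conditions of [16].

**Condition 1 (Labeling oracle).** $\Pr[Y\ne h^*(X)]\le\nu$.

**Condition 2 (Comparison oracle).** The function $Z:\mathcal X^2\to\{\pm1\}$ satisfies $\Pr[Z(X,X')(h^*(X)-h^*(X'))<0]\le\nu'$ for independent $X,X'\sim P$.

We regard the label $Y(x)$ of a sampled point, and an independent uniform tag in $[0,1]$, as part of the point. A pair is always presented to $Z$ in the order of its tags, and $x\succ x'$ means that $x$ wins. Thus $\succ$ is antisymmetric, but it need not be transitive. A pair is *inverted* if a point with $h^*=-1$ beats a point with $h^*=+1$. Two independent points are inverted with probability at most $\nu'$.

A point $p$ *decides* $x\neq p$ if $Y(p)=+1$ and $x\succ p$, or if $Y(p)=-1$ and $x\prec p$. Its *verdict* on $x$ is $Y(p)$. The verdict equals $h^*(x)$ unless $Y(p)\ne h^*(p)$ or the pair is inverted. For $x,p$ drawn independently from any one distribution,
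$$\Pr[x=p\ \text{ or }\ p\text{ decides }x]\ge 1/4. \tag{1}$$
Indeed, their labels agree with probability at least $1/2$, and of two distinct points with equal labels exactly one decides the other.

We consider learners that sample from regions, as in [16, Algorithm 1], but with no restriction to few batches. In round $t\le Q$, a *$Q$-round learner* uses its past and fresh coins to choose a region $U_t$ with $P(U_t)>0$. It then receives a labeled point $(x_t,y_t)$.

**Definition (Tolerant learner).** A rule for answering the learner is *$\varepsilon$-admissible* if, conditionally on everything the learner has seen and done before receiving $x_t$,
$$x_t\sim P_{U_t}\qquad\text{and}\qquad\Pr[y_t\ne h^*(x_t)]\le\varepsilon/P(U_t).$$
The learner is *$(\varepsilon,\varepsilon',\delta)$-tolerant* if, for every $h^*\in\mathbb C$ and every such rule, it has error at most $\varepsilon'$ with probability at least $1-\delta$.

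This is Condition 1 with $\nu=\varepsilon$, except that the noise may move between rounds. Section 4 shows that this stronger requirement costs at most a factor $\tilde O(d)$ in labels.

## 3 Anchored Speculation (ASPEC)

### 3.1 Algorithm Description

The first subroutine simulates an algorithm $\mathcal B$ whose label queries all lie in a known set $S$. It settles most of $S$ by sampling. It then runs one copy of $\mathcal B$ for each possible position of the class boundary among the unsettled points that it encounters. A *call* is a query to either oracle.

> **Subroutine 1: Speculate**
>
> **Input:** $\mathcal B$; a set $S$ with $|S|\le N$; integers $g,s\ge1$; $\delta$. Put $D=\lceil\log_{4/3}(2N/\delta)\rceil$ and $M=\lceil (N/g)\ln(2D/\delta)\rceil$.
>
> 1. Set $G\leftarrow S$ and repeat the following $D$ times. Draw up to $M$ uniform points of $S$ until one, $p$, lies in $G$. If none does, go to step 2. Otherwise query $Y(p)$, and remove from $G$ both $p$ and the points it decides. The set $G$ is kept implicitly: at most $D$ comparisons test membership and give a verdict on a non-member.
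> 2. Fix the random tape of $\mathcal B$, including its unlabeled draws. Until $\mathcal B$ halts, run the following *segment*.
>    - (a) Start with an empty list and one copy of $\mathcal B$ in its current state. A list $z_1\prec\dots\prec z_u$, in which only consecutive relations are required, has copies $0,\dots,u$. Copy $j$ believes that $z_1,\dots,z_j$ are negative and the other listed points are positive.
>    - (b) Advance each copy until it halts or has made $s$ calls in this segment, counting inherited calls. Pass comparisons to the oracle. If a copy asks for the label of $x$, and $x\notin G$ or $x$ was listed in an earlier segment, give the inferred label. Otherwise answer by the copy's belief. If $x$ is not yet listed, first insert it by bisection at a position with $z_j\prec x\prec z_{j+1}$, and split copy $j$ into two.
>    - (c) Binary search the list with label queries for the change from $-1$ to $+1$. Keep only the corresponding copy, and store the inferred labels.
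>
> Abort if a $(g+1)$-st point would be inserted over the whole run.

The second subroutine supplies the set $S$. For a sufficiently large absolute constant $C_0$, put
$$K=\Big\lceil C_0\ln\frac{Q}{\varepsilon\delta}\Big\rceil,\qquad m=8K^2\lceil1/\varepsilon\rceil,\qquad \bar n=Km,\qquad\bar q=5QK^4 .$$
For each *level* $j=0,\dots,K-1$, draw a set $\Pi_j$ of $\mathrm{Poisson}(m)$ independent points from $P$. Give each point an independent uniform *time* in $[0,1]$. These points are the *anchors*. There are $\bar n=\tilde O(1/\varepsilon)$ of them in expectation.

We keep a table of entries $(U,j,p,Y(p))$, initially empty. To compute the *status* of a point $x$, start at level $0$ and read the table in order. Whenever $x\in U$ and $j$ is the current level of $x$, compare $x$ with $p$. If $p$ decides $x$, stop with its verdict. Otherwise raise the level of $x$ by one.

A point that receives no verdict is *open* at its final level. Let $O_j$ be the set of points open at level $j$, for $0\le j\le K$. Computing a status takes at most $K$ comparisons.

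> **Subroutine 2: Answer$(U)$**
>
> 1. Draw $x\sim P_U$.
> 2. While $x\in O_j$ for some $j<K$, put $W=U\cap O_j$ and do the following.
>    - (a) *Test.* Draw up to $m$ fresh points from $P$, stopping once $K$ of them lie in $W$. If fewer than $K$ do, return $(x,+1)$.
>    - (b) *Scan.* Go through the unused anchors of $\Pi_j$ in order of time until one, $p$, lies in $W$. If none does, abort.
>    - (c) Query $Y(p)$, mark $p$ as used, and append $(U,j,p,Y(p))$ to the table.
> 3. Return $x$ with its verdict, or with $+1$ if it is open.
>
> In (a) and (b), a status is computed only for points of $U$.

Given a learner $\mathcal A$ and $1\le r\le Q$, the algorithm **$\mathcal A$-ASPEC** draws the anchors and aborts if there are more than $N=2\bar n$. Let $\mathcal B$ be $\mathcal A$ with its rounds served by Answer, cut off after $\lceil\bar q/\delta\rceil$ calls. The algorithm runs Speculate on $\mathcal B$ and the set of anchors, with
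$$s=\lceil\bar q/r\rceil,\qquad g=\big\lceil\sqrt{Nr/\bar q}\,\big\rceil .$$
It never inspects $\mathbb C$. It only copies the state of $\mathcal A$ and tests membership in its regions.

### 3.2 Theoretical Analysis of ASPEC

All proofs are in the appendix.

**Theorem 1.** *Let $q$ be the total number of calls made by the copy that Speculate keeps. For arbitrary oracles, Speculate uses $O((q/s+1)\log(N/\delta))$ labels and $\tilde O(N/g+q+gs)$ comparisons. If $S$ has no wrong label and no inverted pair, then with probability at least $1-\delta$ Speculate reproduces the direct run of $\mathcal B$ on the same tape.*

For example, with error-free oracles, any learner that queries $Q\le N$ points of a pool of size $N$ can be run with $O(\log (N/\delta))$ labels and $\tilde O(\sqrt{NQ})$ comparisons.

**Theorem 2.** *Let $\mathcal A$ be an $(\varepsilon,\varepsilon',\delta)$-tolerant $Q$-round learner whose rounds are served by Answer. This algorithm queries labels only of anchors and makes at most $\bar q$ calls in expectation. Under Conditions 1 and 2, it has error at most $\varepsilon'$ with probability at least $1-2\delta-\bar n\nu-\bar n^2\nu'/2$.*

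The number of anchors depends only polylogarithmically on $Q$, and not at all on the complexity of the regions. Combining the two theorems gives the main upper bound.

**Theorem 3.** *Let $\mathcal A$ be an $(\varepsilon,\varepsilon',\delta)$-tolerant $Q$-round learner, and let $1\le r\le Q$. Assume Conditions 1 and 2 with $\nu\le\delta/\bar n$ and $\nu'\le\delta/\bar n^2$. Then $\mathcal A$-ASPEC has error at most $\varepsilon'$ with probability at least $1-8\delta$, and*
$$\mathbb E[\#\text{labels}]=O\Big(r\log\frac K{\varepsilon\delta}\Big),\qquad\mathbb E[\#\text{comparisons}]=\tilde O\Big(Q+\sqrt{\frac Q{\varepsilon r}}\Big).$$

Up to logarithms, the tolerances are $\delta\varepsilon$ for labels and $\delta\varepsilon^2$ for comparisons. The second matches [16]. The first is smaller than theirs by the factor $\delta$.

## 4 ASPEC for a Generic Hypothesis Class

Fix $\mathbb C$, a known marginal $P$, and $\varepsilon'\ge\varepsilon$. Consider label-only algorithms that may query any point. We require error at most $\varepsilon'$ with probability at least $3/4$, for every $h^*\in\mathbb C$ and every fixed labeling $f$ with $\Delta(f,h^*)\le\varepsilon$. Let $Q^*$ be the least positive number of labels with which this is possible, and assume it is finite.

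**Theorem 4.** *Put $J=\lceil\log_2(8Q^*)\rceil$. There is an $(\varepsilon/(256J),14\varepsilon',\delta)$-tolerant learner with $\tilde O(dQ^*)$ rounds. Hence, for $1\le r\le dQ^*$, error $14\varepsilon'$ is reached with probability at least $1-8\delta$ using, in expectation,*
$$O\Big(r\log\frac{\log(4dQ^*)}{\varepsilon\delta}\Big)\ \text{labels}\qquad\text{and}\qquad\tilde O\Big(dQ^*+\sqrt{\frac{dQ^*}{\varepsilon r}}\Big)\ \text{comparisons},$$
*provided $\nu\le\delta\varepsilon/\Lambda$ and $\nu'\le\delta\varepsilon^2/\Lambda$, where $\Lambda=\mathrm{polylog}(dQ^*/(\varepsilon\delta))$.*

The tolerant learner is a variant of the algorithm of Price and Zhou [15], analyzed for noise that moves between rounds. It enumerates a cover of $\mathbb C$, so it is not computationally efficient in general.

Suppose $d$ and $Q^*$ are polylogarithmic in $1/\varepsilon$, and $\delta$ is fixed. With $r=1$, Theorem 4 gives $O(\log(1/\varepsilon))$ labels and $\tilde O(\varepsilon^{-1/2})$ comparisons. On such problems the bound $\tilde O(d\theta)$ of [16] can be of order $1/\varepsilon$. When $\theta$ is small, their bound remains the better one.

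## 5 Lower Bounds

In this section $P$ is uniform on $[0,1]$ and labels are noiseless. For each target, comparisons follow a total order with no inverted pair. The algorithm knows $P$ and may query any points it likes.

### 5.1 Lower Bound on the Whole Trade-off

**Theorem 5.** *Let $Q$ be an integer with $64\le Q\le 1/(8\varepsilon)$. There is a class $\mathbb C$ with $\log|\mathbb C|=O(Q\log(1/\varepsilon))$ that has the following properties.*

1. *For every $\delta$, it has an $(\varepsilon,0,\delta)$-tolerant learner with $\tilde O(Q)$ rounds.*
2. *Let $1\le L\le Q/64$. Suppose that, for every target, an algorithm uses at most $L$ labels and $T$ comparisons in expectation and has error at most $\varepsilon$ with probability at least $1/2$. Then*
$$T=\Omega\Big(Q+\frac1{\log(1/\varepsilon)}\sqrt{\frac Q{\varepsilon L}}\Big).$$

So Theorem 3 is optimal in all three of $Q$, $r$ and $\varepsilon$, up to logarithms. Taking $Q=\lceil\log^2(1/\varepsilon)\rceil$ shows that the exponent $1/2$ in Section 4 cannot be lowered. In the worst case, then, intransitivity and the noise allowed by Theorem 3 cost only logarithmic factors.

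### 5.2 Lower Bound on Small Savings

One might hope that the first few labels can be saved cheaply. This also fails.

**Theorem 6.** *Fix $\gamma\in(0,1)$, let $k$ be a sufficiently large integer, and put $\varepsilon=2^{-3k}$. There is a class whose target can be identified with $Q=\Theta(k^2)$ labels and no comparisons, and also with $O(k)$ labels and unlimited comparisons. However, any algorithm that uses at most $(1-\gamma)Q$ labels, and has error at most $\varepsilon$ with probability at least $1/2$, needs at least $\varepsilon^{-\gamma/12}$ comparisons in the worst case.*

## 6 Conclusion

The one-for-one exchange of comparisons for labels does not extend from batch learners to sequential ones. Reducing $Q$ labels to about $r$ costs $\tilde\Theta(Q+\sqrt{Q/(\varepsilon r)})$ comparisons in the worst case, with or without adversarial noise. Our hard classes are purpose-built. We do not know whether a familiar class, such as all halfspaces under a suitable marginal, attains the same bound.

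## References

[1] N. Ailon and M. Mohri. An efficient reduction of ranking to classification. COLT 2008.

[2] M.-F. Balcan, A. Beygelzimer and J. Langford. Agnostic active learning. ICML 2006.

[3] R. Ben Avraham, O. Filtser, H. Kaplan, M. J. Katz and M. Sharir. The discrete and semicontinuous Fréchet distance with shortcuts via approximate distance counting and selection techniques. arXiv:1310.5245.

[4] A. Z. Broder. On the resemblance and containment of documents. Compression and Complexity of Sequences, 1997.

[5] T. M. Chan and Z. Huang. Faster algorithms for reverse shortest path in unit-disk graphs and related geometric optimization problems: improving the shrink-and-bifurcate technique. arXiv:2504.06434.

[6] S. Dasgupta. Analysis of a greedy active learning strategy. NIPS 2004.

[7] S. Har-Peled. Bifurcation: how to explore a tree. arXiv:2510.01939.

[8] D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory A, 1995.

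[9] M. Hopkins, D. Kane and S. Lovett. The power of comparisons for actively learning linear classifiers. arXiv:1907.03816.

[10] M. Hopkins, D. Kane, S. Lovett and G. Mahajan. Noise-tolerant, reliable active classification with comparison queries. arXiv:2001.05497.

[11] D. Kane, S. Lovett, S. Moran and J. Zhang. Active classification with comparison queries. arXiv:1704.03564.

[12] M. J. Katz and M. Sharir. Efficient algorithms for optimization problems involving semi-algebraic range searching. arXiv:2111.02052.

[13] N. Megiddo. Applying parallel computation algorithms in the design of serial algorithms. J. ACM, 1983.

[14] L. Rédei. Ein kombinatorischer Satz. Acta Litt. Sci. Szeged, 1934.

[15] E. Price and Y. Zhou. A competitive algorithm for agnostic active learning. arXiv:2310.18786.

[16] Y. Xu, H. Zhang, K. Miller, A. Singh and A. Dubrawski. Noise-tolerant interactive learning using pairwise comparisons. NIPS 2017; arXiv:1704.05820.

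[17] C. Zhang and K. Chaudhuri. Active learning from weak and strong labelers. NIPS 2015.

## A Our Techniques

**Few copies:** Guessing $u$ labels ordinarily creates $2^u$ copies of a learner. Along a directed path with no inverted pair, only $u+1$ guesses are possible. Every tournament has a Hamiltonian path [14], so transitivity is not needed.

**Anchors that stay fresh:** All copies share the anchors, which limits both the number of splits and the total noise. The danger is that an adaptive learner discovers where the anchors are and asks about regions that avoid them. Levels prevent this. Within one run, the sets from which anchors of a given level are taken are disjoint. A Poisson process is independent on disjoint sets, so each chosen anchor behaves like a new sample.

**Lower bounds:** We chain $r$ threshold problems of size $B$. The solution of each narrows the location of the next to $w$ candidates. In the comparison order, each problem sits exactly at the threshold of the previous one. Passing one stage without a label costs about $Bw$ comparisons, and jumping ahead by chance costs about $rBw$. The construction occupies $n\approx r^2B^2w$ cells and has $Q\approx rw$, so $rBw\approx\sqrt{nQ/r}$.

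## B Additional Related Work

Labeling a batch by sorting and binary search is the mechanism of Megiddo's parametric search [13], which likewise needs an algorithm with few rounds. Shrink-and-bifurcate [3, 5, 12] was developed in computational geometry for algorithms with many rounds. For an exact total order, Theorem 1 is essentially that technique, and we claim only its adaptation to tournaments.

Har-Peled [7] abstracts bifurcation as a tree exploration game and proves matching lower bounds for it under certain assumptions. Theorem 5 concerns unrestricted learners, which can also query points far from anything they have explored.

Random pivots for intransitive preferences were analyzed by Ailon and Mohri [1]. Taking the earliest point of a shared random sequence that falls in a set is the device of min-wise hashing [4].

The works [9, 10, 11] obtain large savings when comparisons reflect a real-valued function from a known class, such as a linear function. Here, as in [16], comparisons between points of the same class are arbitrary. Zhang and Chaudhuri [17] save expensive labels by using a weak labeler instead of a comparison oracle.

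## C Proof of Theorem 1

*Cost.* Step 1 uses at most $D$ labels and $D^2M$ comparisons.

To insert $x$, add sentinels $z_0$ and $z_{u+1}$ that respectively lose to and beat every point. Maintain indices $a<b$ with $z_a\prec x\prec z_b$, and compare $x$ with the middle element. This reaches $b=a+1$ within $\lceil\log_2(N+1)\rceil$ comparisons and does not use transitivity.

Every segment but the last advances the kept copy by $s$ calls, so there are at most $q/s+1$ segments. Each uses at most $\lceil\log_2(N+1)\rceil$ labels. A segment with $u$ insertions has $u+1$ copies and simulates at most $(u+1)s$ calls. There are at most $g$ insertions overall. Hence at most $q+s+gs$ calls are simulated, each costing at most $D$ comparisons apart from insertions. The stated bounds follow.

*Correctness.* If $|G|>g$, an iteration of step 1 misses $G$ with probability at most $e^{-Mg/N}\le\delta/(2D)$. If it finds $p$, then $p$ is uniform in $G$, and by (1) the expected size of $G$ is multiplied by at most $3/4$. The probability that all $D$ iterations find a point and $G$ remains nonempty is therefore at most $(3/4)^DN\le\delta/2$. So $|G|\le g$ after step 1 with probability at least $1-\delta$. Only points of $G$ are inserted, each at most once, so in this case there is no abort.

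Since $S$ has no wrong label or inverted pair, the verdicts of step 1 are correct. For the same reason, a positive point never immediately precedes a negative point in a list. Thus the true labeling of the list is the belief of exactly one copy, and step 2(c) finds it. An insertion never changes a copy's belief about previously listed points, so all answers given to that copy and its ancestors were correct. Induction over segments finishes the proof. ∎

## D Proof of Theorem 2

Put $\sigma=K/(2m)$, so that $\sigma\le\varepsilon/(16K)$. For each round $t$ and level $j$, draw the $m$ test points in advance. A round visits each level at most once, so this does not change the algorithm.

A *step* is one iteration of the loop in Answer. The *history* consists of the learner's coins, the points $x_t$, the test points used so far, and the table together with the times of its anchors. Anchors that a scan merely skipped are not part of the history. They affect only the number of comparisons.

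**Rehearsals.** Fix a round $t$, with region $U$. For $0\le i\le K$, define *rehearsal $i$* as follows. Start from the table at the beginning of the round. Perform steps at levels $j=i,\dots,K-1$ in order, without looking at $x_t$, and stop at a failed test or an abort.

Let $W_{ij}$ be the set $U\cap O_j$ when this rehearsal reaches level $j$. Its *final set* is the set whose test failed, or $W_{iK}$ if it reaches level $K$. Rehearsals are used only in the analysis, and they are independent of $x_t$ given the earlier history.

If $x_t$ starts the round in $O_i$, the real round is an initial part of rehearsal $i$. It performs the step at level $j$ only if $x_t\in W_{ij}$. It returns $x_t$ without a verdict only if $x_t$ lies in the final set.

The next two lemmas apply to the real run. They also apply to the real run up to the beginning of any round, followed by any one rehearsal.

**Lemma 7.** *Given the history before a scan at level $j$, the unused anchors of $\Pi_j$, with their times, form a Poisson process. Its intensity is at most $mP\otimes\mathrm{Leb}$ everywhere, with equality on $W\times[0,1]$. In particular, the scan aborts with probability $e^{-mP(W)}$, and otherwise $p\sim P_W$.*

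*Proof.* Let $R_j$ be the union of $W'\times[0,\tau']$ over earlier steps at level $j$, where $W'$ is the set of the step and $\tau'$ is the time of its anchor. We claim that, given the history, the unused anchors of the different levels are independent Poisson processes. The one at level $j$ has intensity $mP\otimes\mathrm{Leb}$ outside $R_j$ and zero inside.

This holds initially. Revealing the learner's coins, $x_t$ or test points preserves it, since these are conditionally independent of the anchors.

Appending an entry at level $j$ removes its set $W'$ from $O_j$ permanently, because levels never decrease. Hence the current $W$ is disjoint from all earlier such $W'$, and the intensity on $W\times[0,1]$ is full. The earliest point $(p,\tau)$ there, if there is one, has $p\sim P_W$. Conditioning on it says only that $W\times[0,\tau]$ contains no other point, and leaves the process elsewhere unchanged. This maintains the claim and proves the lemma. ∎

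**Lemma 8.** *The potential $\Phi=\sum_{j=0}^K(4/3)^jP(O_j)$ satisfies $\mathbb E\Phi\le1$ at the end of the sequence of steps.*

*Proof.* Initially $\Phi=1$. Appending an entry changes only the status of points in $W$. Each of them is either decided or moved up one level. By Lemma 7 and (1), the expected mass moved up is at most $\frac34P(W)$, since the tags make $x=p$ a null event. A failed test or an abort leaves $\Phi$ unchanged. Thus $\Phi$ is a supermartingale, and the number of steps is bounded. ∎

**Number of calls.** Consider the step at level $j$ of rehearsal $i$, and write $W=W_{ij}$. Assume $P(W)>0$, since otherwise the real round almost surely does not perform this step.

The test computes at most $KP(U)/P(W)$ statuses in expectation. The scan ends at a time $\tau$ with $\mathbb E\tau\le1/(mP(W))$. By Lemma 7, the anchors in $U\setminus W$ are independent of $\tau$. So the expected number of statuses computed by the scan is at most
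$$1+mP(U\setminus W)\,\mathbb E\tau\le P(U)/P(W).$$

The real round performs this step only if $x_t\in W$. Given the whole rehearsal, this has probability $P(W)/P(U)$. Hence each of the at most $K^2$ pairs $(i,j)$ contributes at most $K+1$ statuses in expectation.

The status of $x_t$ itself is computed at most $K+1$ times, and the round queries at most $K$ labels. The expected number of calls per round is therefore at most
$$K\big(K^2(K+1)+K+1\big)+K\le5K^4 .$$

**Final sets are small.** Consider one step of a rehearsal. By Chernoff bounds and Lemma 7:

- If $P(W)\ge4\sigma$, the test fails with probability at most $e^{-K/4}$.
- If $P(W)<\sigma$, the test passes with probability at most $e^{-K/6}$.
- If $P(W)\ge\sigma$, the scan aborts with probability at most $e^{-K/2}$.

By Lemma 8 and Markov's inequality, a rehearsal ends with $P(W_{iK})>4\sigma$ with probability at most $(3/4)^K/(4\sigma)$. There are at most $Q(K+1)$ rehearsals. So the probability that any of them aborts, or has a final set of mass above $4\sigma$, is at most
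$$Q(K+1)\Big(2Ke^{-K/6}+4K\lceil1/\varepsilon\rceil(3/4)^K\Big)\le\delta,$$
by the choice of $C_0$.

**Wrong verdicts are rare.** Some anchor has a wrong label with probability at most $\bar n\nu$. Let $I$ be the set of points that form an inverted pair with some anchor. Then $\mathbb EP(I)\le\bar n\nu'$. Since $\bar n\ge4/\varepsilon$,
$$\Pr[P(I)>\varepsilon/2]\le2\bar n\nu'/\varepsilon\le\bar n^2\nu'/2 .$$
Let $F$ be the event that all anchor labels are correct, $P(I)\le\varepsilon/2$, no rehearsal aborts, and all final sets have mass at most $4\sigma$. We have shown that $\Pr[F^c]\le\delta+\bar n\nu+\bar n^2\nu'/2$.

**Admissibility.** Let $\mathcal G_t$ consist of all anchors and their times, all test points, $x_1,\dots,x_{t-1}$, and the learner's coins up to its choice of $U_t$. Given $\mathcal G_t$, we have $x_t\sim P_{U_t}$.

Let $E_t$ be the set of $x\in U_t$ for which the round would return a wrong label if $x_t=x$. This set is determined by $\mathcal G_t$. On $F$, it is contained in the union of $I$ and the $K+1$ final sets of the round. Hence, on $F$,
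$$P(E_t)\le\varepsilon/2+4\sigma(K+1)\le\varepsilon .$$

Define a rule that follows Answer until the first round in which $P(E_t)>\varepsilon$ or Answer aborts. In that round and all later ones, it gives the true label. This rule is $\varepsilon$-admissible, so under it $\mathcal A$ fails with probability at most $\delta$. On $F$, it coincides with Answer throughout. Adding $\Pr[F^c]$ proves the theorem. ∎

## E Proof of Theorem 3

Let $E$ be the event that there are at most $2\bar n$ anchors, none has a wrong label, no two are inverted, and Speculate reproduces the direct run of $\mathcal B$. The expected number of pairs of anchors is $\bar n^2/2$. By the Poisson tail bound and Theorem 1,
$$\Pr[E^c]\le e^{-\bar n/3}+\bar n\nu+\bar n^2\nu'/2+\delta\le4\delta .$$
By Theorem 2, the direct run without the cut-off fails with probability at most $3.5\delta$. This includes the event of a wrong anchor label, of probability at most $\delta$, which is already part of $E^c$. The other failure events in that proof total at most $2.5\delta$. By Markov's inequality, the direct run exceeds the cut-off with probability at most $\delta$. The overall failure probability is therefore at most $8\delta$.

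On $E$, the number $q$ of calls of the kept copy is at most that of the direct run. It is always at most $\lceil\bar q/\delta\rceil$. Hence
$$\mathbb Eq\le\bar q+4\delta\lceil\bar q/\delta\rceil\le9\bar q.$$
The cost bounds of Theorem 1 hold on every outcome and are affine in $q$. The expected number of labels is thus $O(r\log(N/\delta))=O(r\log(K/(\varepsilon\delta)))$.

Finally, $s\le2\bar q/r$, so
$$N/g\le\sqrt{N\bar q/r},\qquad gs\le2\sqrt{N\bar q/r}+2\bar q .$$
Substituting $N=\tilde O(1/\varepsilon)$ and $\bar q=\tilde O(Q)$ gives the bound on comparisons. ∎

## F Proof of Theorem 4

The following dichotomy, and the use of multiplicative weights followed by a tournament, are adapted from [15].

**Lemma 9.** *Let $\pi$ be a finitely supported distribution on $\mathbb C$, let $f$ be its majority vote, and put $v(x)=\pi\{h:h(x)\ne f(x)\}$. Let $\rho_0=1/(8Q^*)$. At least one of the following holds.*

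1. *Some classifier $c$ has $\pi\{h:\Delta(h,c)\le\varepsilon'\}\ge1/2$.*
2. *Some $\rho\ge\rho_0$ has $\rho\,P(v\ge\rho)\ge\varepsilon/(16J)$.*

*Proof.* Suppose the second statement fails. With $\rho_i=2^i\rho_0$,
$$\int_{v\ge\rho_0}v\,dP\le\sum_{i=0}^{J-1}2\rho_iP(v\ge\rho_i)\le\varepsilon/8 .$$
Draw $h\sim\pi$. Let $f_h$ equal $f$ on $\{v\ge\rho_0\}$ and $h$ elsewhere. By Markov's inequality, $\Delta(f_h,h)\le\varepsilon$ with probability at least $7/8$.

Run the optimal label-only algorithm on $f$. At each of its queries, $f_h$ differs from $f$ with probability at most $\rho_0$. So its run on $f_h$, with the same coins, is identical with probability at least $7/8$.

The output on $f$ is therefore within $\varepsilon'$ of $h$ with probability at least $3/4-1/8-1/8=1/2$. This output is independent of $h$, so some value of it satisfies the first statement. ∎

Put $\varepsilon_1=\varepsilon/(256J)$. By Haussler's bound [8], there is a set $H\subseteq\mathbb C$ with $\log|H|=O(d\log(1/\varepsilon_1))$ such that every member of $\mathbb C$ is within $\varepsilon_1$ of a member of $H$.

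Give each member of $H$ weight $1$. Repeat the following $t^*=\lceil32Q^*\ln(2|H|/\delta)\rceil$ times, or until all weights vanish, applying Lemma 9 to the normalized weights.

- In case 1, add $c$ to a list of candidates. Set to zero the weight of every $h$ with $\Delta(h,c)\le\varepsilon'$.
- Otherwise, request $(x,y)$ from $U=\{v\ge\rho\}$. Halve the weight of every $h$ with $h(x)\ne y$.

Fix $h^\circ\in H$ within $\varepsilon_1$ of $h^*$. Let $R$ be the total weight divided by the weight of $h^\circ$, and set $R=0$ once $h^\circ$ has weight zero. A step of the first kind at least halves $R$.

In a step of the second kind, under an $\varepsilon_1$-admissible rule,
$$\Pr[y\ne h^\circ(x)]\le2\varepsilon_1/P(U)\le\rho/8 .$$
If $y\ne h^\circ(x)$, then $R$ at most doubles. If $y=h^\circ(x)$, then $R$ is multiplied by at most $1-\rho/2$, because at least a fraction $v(x)\ge\rho$ of the weight is halved.

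So every step multiplies $R$ by at most $1-\rho_0/4$ in expectation. At the end, $\mathbb ER\le|H|e^{-t^*\rho_0/4}\le\delta/2$. Now $R\ge1$ as long as $h^\circ$ has positive weight. Hence, with probability at least $1-\delta/2$, some candidate $c^\circ$ has $\Delta(c^\circ,h^*)\le\varepsilon'+\varepsilon_1\le2\varepsilon'$.

Next, while two candidates are more than $12\varepsilon'$ apart, request $O(\log(t^*/\delta))$ points from the region where they disagree. Discard the one that matches fewer labels, breaking ties arbitrarily. In such a contest, $c^\circ$ misses each label with conditional probability at most $(2\varepsilon'+\varepsilon_1)/(12\varepsilon')\le1/4$. There are at most $t^*$ contests, so by Azuma's inequality $c^\circ$ survives with probability at least $1-\delta/2$.

Output any survivor, or an arbitrary classifier if the list is empty. With probability at least $1-\delta$, the error is at most $14\varepsilon'$. The number of rounds is $O(t^*\log(t^*/\delta))=\tilde O(dQ^*)$. Theorem 3, with $\varepsilon_1$ in place of $\varepsilon$, gives the remaining claims. ∎

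## G Proof of Lower Bounds

### G.1 A Chain of Thresholds

Divide $[0,1]$ into equal intervals, called *cells*, each of mass at least $4\varepsilon$. All targets will be constant on cells, so a classifier with error at most $\varepsilon$ determines the target.

Let $r\ge1$ and $B\ge2$ be powers of two, and let $w\ge1$ be an integer. A *block* consists of one *flag* cell, $\log_2r$ *pointer* cells, and $B-1$ *ladder* cells numbered from left to right. Stage $1$ has one block. Each of stages $2,\dots,r+1$ has $rBw$ blocks, indexed by $[r]\times[B]\times[w]$. The number of cells used is
$$(1+r^2Bw)(B+\log_2r)\le2r^2B^2w\log_2(2r). \tag{2}$$

A target in the class $\mathbb C(r,B,w)$ is a sequence $\omega_1,\dots,\omega_r$, where $\omega_j=(u_j,\ell_j,i_j)\in[r]\times[B]\times[w]$. The *active* blocks are the block of stage $1$ and, for each $j$, block $\omega_j$ of stage $j+1$. Cells are labeled as follows.

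- The flag of every active block is positive.
- In the active block of stage $j\le r$, the pointer cells encode $u_j$.
- In the same block, ladder cell $c$ is positive exactly when $c\ge\ell_j$. We call these $B-1$ cells *ladder $j$*.
- All other cells are negative.

Knowing the active block of stage $j$, a learner reads $u_j$, finds $\ell_j$ by binary search, and reads at most $w-1$ flags to find $i_j$. So it identifies the target by reading at most
$$r(\log_2r+\log_2B+w-1) \tag{3}$$
cells.

The comparison order lists the following groups from lowest to highest. Each group is ordered from left to right.

1. The negative points outside ladders $1,\dots,r$.
2. The negative part of ladder $1$, then that of ladder $2$, and so on up to ladder $r$.
3. The positive part of ladder $r$, then that of ladder $r-1$, and so on down to ladder $1$.
4. The remaining positive points.

This order has no inverted pair. It also has the following property.

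**(∗)** *A comparison that involves no active block of a stage later than $j$ is determined by $\omega_1,\dots,\omega_{j-1}$ and $u_j$.*

Indeed, among the points allowed in such a comparison, these parameters determine all labels outside ladder $j$. Two points of ladder $j$ compare from left to right, whatever $\ell_j$ is. A point of ladder $j$ and an allowed point outside it compare according to the label of the latter.

**Lemma 10.** *Let $a\ge0$ be an integer and let $\beta\in(0,1)$. Suppose an algorithm always uses at most $L$ labels and $T$ comparisons, where*
$$L\le(1-\beta)(a+1)r,\qquad 2T+L+r\le\beta^2rBw/2^{a+5}.$$
*Then it identifies a uniformly random target in $\mathbb C(r,B,w)$ with probability at most $5/32$.*

*Proof.* Fix the algorithm's coins and unlabeled draws, and enforce its budgets on every sequence of answers. Before each query, let it *probe* the blocks containing its one or two points, one at a time. After it names a target, let it probe that target's active blocks in stages $2,\dots,r+1$, in order. With $b=\beta Bw/2^{a+4}$, the number of probes is at most $2T+L+r\le\beta rb/2$.

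Define an *ideal run* with phases $1,\dots,r$. Phase $j$ ends as soon as the active block of stage $j+1$ is probed, and the run stops if phase $r$ ends. A query is answered in the phase that is current after its probes. In phase $j$, it is answered as though all blocks of stages later than $j$ were inactive. Thus the ideal run up to the end of phase $j$ depends only on $\omega_1,\dots,\omega_j$.

*Jumping ahead is unlikely.* Call a probe in phase $j$ *far* if it goes to a stage $j'\ge j+2$. The active block of that stage is $\omega_{j'-1}$, which is uniform and independent of $\omega_1,\dots,\omega_j$. So each probe is far and hits an active block with probability at most $1/(rBw)$. This happens for some probe with probability at most $\beta rb/(2rBw)\le1/32$.

If no far probe hits, then no query answered in phase $j$ involves an active block of a later stage. The ideal and real runs then agree until the ideal run stops. If the algorithm also names the correct target, the final probes ensure that all $r$ phases end.

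*Cheap phases are unlikely.* Call a phase *cheap* if it ends after at most $a$ labels and at most $b$ probes. Condition on $\omega_1,\dots,\omega_{j-1}$ and $u_j$. This fixes the state at the start of phase $j$, if that phase is reached. By (∗), it also fixes the answer to every possible comparison in the phase.

Until the phase ends, its course therefore depends only on the label answers. Over all $2^a$ strings of answers, at most $2^ab$ blocks occur among the first $\lfloor b\rfloor$ probes made before an $(a+1)$-st label is received. The phase can be cheap only if $\omega_j$ is one of these blocks. Since $\omega_j$ is still uniform over $Bw$ values, this has probability at most $2^ab/(Bw)=\beta/16$.

*Success needs many cheap phases.* Suppose all $r$ phases end. At most $(1-\beta)r$ of them use more than $a$ labels, and at most $\beta r/2$ use more than $b$ probes. So at least $\beta r/2$ are cheap. The expected number of cheap phases is at most $\beta r/16$, so by Markov's inequality this has probability at most $1/8$.

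Adding the probability $1/32$ of a far hit proves the lemma. ∎

### G.2 Proof of Theorem 5

Let $n=\lfloor1/(8\varepsilon)\rfloor\ge Q$ and $\lambda=\log_2(2n)$. Use $2n$ cells.

On $Q$ of the first $n$ cells, place the class of $Q$ *singletons*, each with exactly one positive cell. For these targets, the order puts the negative points first and the positive points last, each from left to right.

For each power of two $r\le Q$, put
$$w_r=\lceil Q/r\rceil,\qquad A_r=\frac1{2\lambda}\sqrt{\frac n{rQ}} .$$
If $A_r\ge512$, let $B_r$ be the largest power of two at most $A_r$, and place $\mathbb C(r,B_r,w_r)$ on its own set of cells. By (2) and $w_r\le2Q/r$, it needs at most $4rQB_r^2\lambda\le n/\lambda$ cells. There are at most $\lambda$ values of $r$, so all these classes fit in the last $n$ cells.

Let $\mathbb C$ be the union of all the classes placed. Each target is negative outside the cells of its own class.

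*Part 1.* Read the $Q$ singleton cells and the stage-1 flag of each chain. Then follow the chain whose flag is positive, if there is one. By (3), this reads $O(Q\lambda)$ cells, which also shows that $\log|\mathbb C|=O(Q\lambda)$.

Under an $\varepsilon$-admissible rule, a label from a cell is wrong with conditional probability at most $1/4$. Take the majority of $O(\log(Q\lambda/\delta))$ labels from each cell read. By Azuma's inequality, all readings are correct with probability at least $1-\delta$.

*Part 2.* Stop the algorithm if it would exceed $8L$ labels or $8T$ comparisons. By Markov's inequality, it still identifies each target with probability at least $1/4$.

First take a uniformly random singleton and fix the algorithm's randomness. Until it touches the positive cell, the algorithm sees negative labels and the left-to-right order. On those answers it touches at most $16T+8L$ cells and names one target. Hence $16T+8L+1\ge Q/4$. Since $L\le Q/64$ and $Q\ge64$, this gives $T\ge Q/256$.

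Next let $r$ be the least power of two with $r\ge16L$, so that $r<32L\le Q$. If $A_r<512$, then $\sqrt{nQ/L}/\lambda=O(Q)$, and the bound just proved suffices.

Otherwise, apply Lemma 10 with $a=0$, $\beta=1/2$, and budgets $8L\le r/2$ and $8T$. Since $1/4>5/32$, its second hypothesis must fail:
$$16T+8L+r>rB_rw_r/128 .$$
Because $B_r\ge512$, we have $8L+r\le rB_rw_r/256$. Therefore
$$T>\frac{rB_rw_r}{4096}\ge\frac{QA_r}{8192}=\Omega\Big(\frac1\lambda\sqrt{\frac{nQ}L}\Big).$$
Together with $T\ge Q/256$, this proves the theorem. ∎

### G.3 Proof of Theorem 6

Take $\mathbb C(r,2^k,1)$, where $r$ is the power of two in $[k,2k)$. By (2), for large $k$ it fits in $2^{3k-2}$ cells of mass $4\varepsilon$. By (3), $Q=r(k+\log_2r)=\Theta(k^2)$ labels identify the target. Alternatively, sort one point from each cell and binary search with $O(k)$ labels.

For the lower bound, put $L=(1-\gamma)Q$, $\beta=\gamma/4$ and $a=\lfloor(1-\gamma/4)k\rfloor$. For large $k$ we have $\log_2r\le\gamma k/4$, so
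$$L\le(1-\gamma)(1+\gamma/4)kr\le(1-\gamma/4)^2kr\le(1-\beta)(a+1)r .$$
Lemma 10 then forces
$$2T+L+r>\frac{\gamma^2r}{512}\,2^{\gamma k/4}.$$
Since $r\ge k$ and $L+r=O(k^2)$, for large $k$ this gives $T\ge2^{\gamma k/4}=\varepsilon^{-\gamma/12}$. ∎
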